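# SUBADDITIVE CERTIFICATES OF OPTIMALITY ARE NEARLY AS SMALL AS SEMIDEFINITE ONES FOR INTEGER PROGRAMS OF BOUNDED CARDINALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pure integer programs in equality form whose solutions use at most $k$ columns, counted with multiplicity, where $k$ is fixed. The constraint matrix is otherwise arbitrary. Suppose that one linear matrix inequality of order $r$ certifies the optimal value for every cost vector. We show that $O(r^{1+\varepsilon})$ subadditivity inequalities do the same, for every $\varepsilon>0$, and that they can be found in polynomial time. If all solutions are binary, the conclusion holds even when the matrix inequality certifies only a constant fraction of the optimum, and only for 0-1 costs. In particular, the linear and semidefinite extension complexities of these integer hulls agree up to a subpolynomial factor. We illustrate the result on knapsack and set partitioning problems.

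## 1. Introduction

An optimal solution of the subadditive dual proves optimality in integer programming, much as a price vector does in linear programming [7, 17]. Klabjan [9] introduced generator functions to make such proofs practical. Moazzez and Cheung [14] extended them to mixed integer programs and proposed them for certification and sensitivity analysis. Angulo, Kocuk and Morán [1] carried them to conic programs. This work leaves open whether subadditivity is an economical format for a certificate. Some other convex test might be much smaller.

We consider the setting of sensitivity analysis, where the constraints are fixed and the costs vary. A subadditive certificate is then a table of function values, checked against a fixed list of inequalities $F(u+v)\le F(u)+F(v)$. We compare this with an arbitrary linear matrix inequality in the costs, the claimed bound and any number of further variables.

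Our main result, Theorem 3.3, applies to every system $Ax=b$, $x\in\mathbb Z^n_+$, whose solutions have coordinate sum at most a fixed $k$. It says that subadditive certificates are optimal up to a subpolynomial factor on each such system, whatever the number of rows and the size of the entries. When all solutions are binary, an exact subadditive dual is nearly as small as any semidefinite relaxation with a constant integrality gap.

Lower bounds on formulations rest on the factorization theorems of Yannakakis [18] and of Gouveia, Parrilo and Thomas [3]. Lee, Raghavendra and Steurer [11] proved the first superpolynomial semidefinite bounds for explicit polytopes. Kothari and Lin [10] and Pelleriti and Pokutta [15] recently obtained nearly exponential and exponential bounds, and those of [15] include specially constructed knapsack polytopes. These results do not determine the exponent for a given constraint matrix. On the other side, Martin, Rardin and Campbell [12] showed that dynamic programs yield linear formulations. Our theorem is a converse that starts from a semidefinite formulation. No such converse holds for all polytopes, since semidefinite lifts can be almost quadratically smaller than linear ones [2].

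The proof uses the fact that a subadditivity inequality links three terms, while a square links only two at a time. Several tools are borrowed. Refuting a factorization by a signed density that is nonnegative on certain squares is the method of [11]. Adding one coordinate for each forbidden configuration follows Hodkinson and Otto [5] and Hubička, Konečný and Nešetřil [6]. Splitting tuples by the sizes of their fibers is familiar from work such as [13]. The passage to a finite group is in the style of Ruzsa [16].

Section 2 defines the certificates, and Section 3 states the main result. Section 4 constructs the signed density, and Section 5 derives a lower bound from it. Section 6 completes the proof and gives applications.

*Key words and phrases.* Subadditive Duality, Certificate of Optimality, Sensitivity Analysis, Semidefinite Programming, Extended Formulations, Knapsack Problem.

## 2. Preliminaries

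Let $A\in\mathbb Z^{m\times n}$ have columns $a_1,\dots,a_n$, and let $b\in\mathbb Z^m\setminus\{0\}$. Consider

$$z^*(c)=\min\{cx:\ Ax=b,\ x\in\mathbb Z^n_+\}.\tag{IP}$$

We assume that (IP) is feasible, and we let $P$ be the convex hull of its solutions. We say that (IP) has *cardinality at most $k$* if every solution satisfies $\sum_jx_j\le k$. In that case $Ax=0$ has no nonzero solution $x\ge0$. We always take $k\ge3$ and write $[k]=\{1,\dots,k\}$. The symbol $\mathbb E$ denotes a uniform average.

**Definition 2.1.** A *scheme of order $r\ge1$* for (IP) is an affine map $\mathcal M$ from an affine space of triples $(c,z,y)$ to the real symmetric $r\times r$ matrices. It *certifies* $(c,z)$ if $\mathcal M(c,z,y)\succeq0$ for some $y$. We require $z\le z^*(c)$ for every certified pair.

The scheme is *exact* if it certifies $(c,z^*(c))$ for every $c\in\mathbb Q^n$. It is *$\alpha$-approximate*, where $\alpha\ge1$, if for every $c\in\{0,1\}^n$ it certifies some $z\ge z^*(c)/\alpha$.

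Thus $y$ is the certificate, and linear equations are free. A system of $r$ linear inequalities is the diagonal case. The next lemma is standard; see [3].

**Lemma 2.2.** *Let $\mathcal M$ be an affine map into the symmetric matrices. Let $\ell$ be an affine function that is nonnegative on the nonempty set $\{\mathcal M\succeq0\}$. Then $\ell=\operatorname{tr}(\mathcal MB)+\beta$ on this set, for some $B\succeq0$ and $\beta\ge0$.*

*Proof.* Restrict to the affine hull of the set, and compress $\mathcal M$ to its range at a relative interior point. Slater's condition then holds, and semidefinite duality gives the claim. □

Suppose that a projection of $\{y:\mathcal M(y)\succeq0\}$ contains $P$, where $\mathcal M$ has order $r$. Choose a preimage $y_x$ of each solution $x$. The conditions $B\succeq0$, $\beta\ge0$ and $cx-z=\operatorname{tr}(\mathcal M(y_x)B)+\beta$ for all solutions $x$ form a scheme of order $r+1$. By Lemma 2.2 it certifies every bound valid for the projection. Hence schemes include all semidefinite relaxations and extended formulations.

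**Corollary 2.3.** *Given a scheme of order $r$, there are matrices $B_x\succeq0$ of order $r+2$ with the following property. If $(c,z)$ is certified and $z'\le z$, then some $M\succeq0$ satisfies $cx-z'=\operatorname{tr}(MB_x)$ for all solutions $x$.*

*If the scheme is exact or $\alpha$-approximate and (IP) has cardinality at most $k$, then at most $k(r+2)^2$ columns occur in solutions.*

*Proof.* For each solution $x$, apply Lemma 2.2 to the function $(c,z,y)\mapsto cx-z$. Put $B_x=\operatorname{diag}(B,\beta,1)$ and $M=\operatorname{diag}(\mathcal M(c,z,y),1,z-z')$.

Taking $c$ to be a unit vector shows that each coordinate of $x$ is a linear function of $B_x$. So at most $(r+2)^2$ solutions span all the others. Their supports contain every column that is used. □

## 3. Restricted Subadditive Duals

Let (IP) have cardinality at most $k$. Write each vertex of $P$ as a tuple $\xi=(\xi_1,\dots,\xi_k)$ by listing its columns with multiplicity and padding with zero vectors. We call these the *vertex tuples*. For a $k$-tuple $\xi$ in any abelian group, put $\xi(I)=\sum_{l\in I}\xi_l$.

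A *tripartition* is a partition of $[k]$ into three nonempty parts. Two tuples *agree* on a tripartition if their sums over each part are equal. By a *tree* we mean a tree with leaves $1,\dots,k$ whose inner nodes have degree three. We identify each inner node with the tripartition that it induces on the leaves.

**Definition 3.1.** The *triple* of $\xi$ at a tripartition $\{I_1,I_2,I_3\}$ is the multiset $\{\xi(I_1),\xi(I_2),\xi(I_3)\}$. A set $\mathcal T$ of triples of vertex tuples is a *cover* if each vertex tuple has a tree at all of whose inner nodes its triple lies in $\mathcal T$.

A cover defines the following linear program in finitely many values of $F$:

$$\begin{array}{lll}\max&F(b)\\ \text{s.t.}&F(0)=0,\quad F(a_j)\le c_j&j=1,\dots,n\\ &F(u+v)\le F(u)+F(v)&\{u,v,w\}\in\mathcal T\\ &F(b)\le F(u+v)+F(w)&\{u,v,w\}\in\mathcal T.\end{array}\tag{SD$_{\mathcal T}$}$$

Each member of a triple takes the role of $w$, so there are at most $6|\mathcal T|$ subadditivity inequalities.

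**Lemma 3.2.** (Strong Duality) *For every cover $\mathcal T$ and every $c\in\mathbb R^n$, the optimum of (SD$_{\mathcal T}$) is $z^*(c)$.*

*Proof.* Root the tree of a vertex $x$ at an inner node. Adding the inequalities along the tree gives $F(b)\le cx$. Conversely, the value function $F(u)=\min\{cx:Ax=u,\ x\in\mathbb Z_+^n\}$ is finite and subadditive on $A\mathbb Z_+^n$. It is feasible and attains $z^*(c)$. □

The same system therefore gives exact sensitivity analysis. A solution $x^*$ is optimal for $c$ if and only if some feasible $F$ has $F(b)=cx^*$.

**Theorem 3.3.** *For every fixed $k$ there is a polynomial-time algorithm that, given (IP) of cardinality at most $k$, finds a cover $\mathcal T$ with the following properties for every $\varepsilon>0$.*

1. *If (IP) has an exact scheme of order $r$, then $|\mathcal T|\le C(k,\varepsilon)\,r^{1+\varepsilon}$.*
2. *If every solution of (IP) is a 0-1 vector and (IP) has an $\alpha$-approximate scheme of order $r$, then $|\mathcal T|\le C(k,\varepsilon,\alpha)\,r^{1+\varepsilon}$.*

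The proof is completed in Section 6. We first identify the obstruction to a small cover.

**Definition 3.4.** A set $X$ of $k$-tuples is *scattered* if every tree has an inner node on which no two distinct members of $X$ agree.

**Lemma 3.5.** *Let $Y_0$ be the set of vertex tuples. For fixed $k$, one can find in polynomial time a cover $\mathcal T$ such that $|\mathcal T|\le C(k)|X|\log_2(2|Y_0|)$ for some scattered $X\subseteq Y_0$.*

*Proof.* There are at most $(n+1)^k$ solutions, so $Y_0$ can be computed by enumeration and linear programming. Fix $\Lambda\ge1$ and start with $Y=Y_0$.

Call a tripartition *popular* for $\xi\in Y$ if at least $|Y|/\Lambda$ members of $Y$ agree with $\xi$ on it. Popular tripartitions give at most $3^k\Lambda$ triples in total. If at least half of the members of $Y$ have a tree whose inner nodes are all popular, add these triples to $\mathcal T$, remove those members from $Y$, and repeat. Otherwise the run fails. A run that empties $Y$ gives a cover of size at most $3^k\Lambda\log_2(2|Y_0|)$.

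Suppose that a run fails. Then at least $2^{-3^k-1}|Y|$ tuples have the same family $\mathcal P$ of popular tripartitions, and every tree has an inner node outside $\mathcal P$. Select from these tuples greedily. After each selection, discard all tuples that agree with the selected one on some tripartition outside $\mathcal P$. Each step removes fewer than $3^k|Y|/\Lambda$ tuples, including the selected one. The selected set is scattered and has size $\Omega_k(\Lambda)$.

Try $\Lambda=1,2,4,\dots$ until a run succeeds, which it must once $\Lambda\ge|Y_0|$. The last failed run supplies $X$. If no run failed, let $X$ be a single tuple. □

## 4. Locally Subadditive Set Functions

Fix a prime $p$. Fix also a family $\mathcal P$ of tripartitions such that every tree has an inner node outside $\mathcal P$. Let $\mathcal N$ be the family of nonempty proper subsets of $[k]$.

A *type* is a subspace $R\subseteq\mathbb F_p^k$ that contains the all-ones vector $\mathbf 1$. Put $\mathcal N(R)=\{I\in\mathcal N:\mathbf 1_I\in R\}$. A type is *admissible* if every tripartition with all its parts in $\mathcal N(R)$ belongs to $\mathcal P$. For example, the span of $\mathbf 1$ and a unit vector is admissible.

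For a finite $\mathbb F_p$-vector space $H$, write $\lambda\cdot u=\sum_l\lambda_lu_l$ and put

$$U(H)=\{u\in H^k:\mathbf 1\cdot u=0\},\qquad U_R(H)=\{u\in H^k:\lambda\cdot u=0\text{ for all }\lambda\in R\}.$$

The group $U_R(H)$ is generated by the tuples $(d_1v,\dots,d_kv)$ with $d\in R^\perp$ and $v\in H$. If $\mathbf 1_I\notin R$, then $u\mapsto u(I)$ maps $U_R(H)$ onto $H$.

For a subspace $H'\subseteq H$, let $\mathcal V(H')$ be the span of the complex functions on $U(H)$ that are invariant under $U_R(H')$ for some admissible $R$. This section proves the following.

**Theorem 4.1.** *For every integer $D\ge0$ and every $\delta\in(0,1]$ there are a finite space $H$, sets $S_1,\dots,S_k\subseteq H$ with $0\notin S_1+\dots+S_k$, and a function $\psi:U(H)\to\mathbb R$ such that:*

1. *$\mathbb E[\psi h]<0$, where $h(u)=|\{l:u_l\notin S_l\}|-\delta$.*
2. *$\mathbb E[\psi|g|^2]\ge0$ whenever $g\in\mathcal V(H')$ and $H'$ has codimension at most $D$.*

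**4.1. A set function that passes all tests by two types.** Let $V$ be the space of functions $f:\mathcal N\to\mathbb R$ with $f(I)+f(I^c)=0$ for all $I$. For a tripartition $T$, let $f(T)$ be the sum of $f$ over its parts. Put

$$\mathcal C=\{f\in V:f(T)\ge0\text{ for all tripartitions }T\}.$$

These are the subadditive members of $V$, because $f(\{I,J,(I\cup J)^c\})\ge0$ means $f(I\cup J)\le f(I)+f(J)$. The function $f_0(I)=\frac12-\frac{|I|}k$ lies in $V$ and has $f_0(T)=\frac12$ for every $T$.

**Lemma 4.2.** *There is $f^*\in V$ with $f^*(T)>0$ for all $T\in\mathcal P$ and $\sum_lf^*(\{l\})<0$.*

*Proof.* It suffices to obtain $f^*(T)\ge0$ on $\mathcal P$, since we can add a small multiple of $f_0$. If this is impossible, Farkas' lemma gives

$$\sum_lf(\{l\})=\sum_{T\in\mathcal P}y_Tf(T)\qquad\text{for all }f\in V,$$

with $y\ge0$. Taking $f=f_0$ shows that $y\ne0$. For $2\le|I|\le k-2$, comparing coefficients shows that the tripartitions with part $I$ have the same total weight as those with part $I^c$.

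Start from a tripartition of positive weight. For each of its parts $I$ that is not a singleton, some tripartition of positive weight has the part $I^c$, and so splits $I$ in two. Continuing in this way produces a tree with all inner nodes in $\mathcal P$, a contradiction. □

**Lemma 4.3.** *For any two admissible types $R,R'$ there is $f\in V$ that equals $f^*$ on $\mathcal N(R)\cup\mathcal N(R')$ and satisfies $f(T)>0$ for every tripartition $T$.*

*Proof.* Choose $\eta>0$ so that $f'=f^*-\eta f_0$ is nonnegative on $\mathcal P$. Below, all partitions have at least two parts.

Consider a partition of $[k]$ into members of $\mathcal N(R)\cup\mathcal N(R')$. If it has at least three parts, then two of them lie in the same one of these two families. Their union lies in that family too. By admissibility, merging them does not increase the sum of $f'$ over the parts. We eventually reach two complementary parts, whose sum is zero. So the original sum was nonnegative.

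Let $\varphi$ equal $f'$ on $\mathcal N(R)\cup\mathcal N(R')$ and a large constant on the rest of $\mathcal N$. Then every partition has nonnegative $\varphi$-sum. Lower the values of $\varphi$ one at a time, each as far as this property allows. At the end every set lies in a partition of sum zero. The values on $\mathcal N(R)\cup\mathcal N(R')$ have not changed, since there $\{I,I^c\}$ already had sum zero.

Take a partition of sum zero containing $I$, and one containing $I^c$. Their remaining parts together form a partition of sum $-\varphi(I)-\varphi(I^c)$. Hence $\varphi(I)+\varphi(I^c)=0$, and $\varphi\in\mathcal C$. Take $f=\varphi+\eta f_0$. □

**Lemma 4.4.** *There are a finite set $\mathcal F\subset\mathcal C$ and real weights $w_f$ such that*

$$\sum_{f\in\mathcal F}w_f\,\Phi(f)=\Phi(f^*)$$

*whenever $\Phi(f)$ depends only on the restriction of $f$ to $\mathcal N(R)\cup\mathcal N(R')$, for some admissible $R,R'$.*

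*Proof.* Number the pairs of admissible types $1,\dots,e$. Let $f_j$ be given by Lemma 4.3 for the $j$th pair. For $t\in\mathbb Z_+^e$ with $|t|=\sum t_j\le N$, put

$$f^{(t)}=f^*+\frac1N\sum_jt_j(f_j-f^*).$$

Choose $N$ so large that $f^{(t)}\in\mathcal C$ whenever $|t|>N-e$. These functions form $\mathcal F$.

If $\Phi$ belongs to the $j$th pair, then $\Phi(f^{(t)})$ does not depend on $t_j$. So for $|t|\le N-e$,

$$\sum_{J\subseteq[e]}(-1)^{|J|}\,\Phi(f^{(t+\mathbf 1_J)})=0.$$

This expresses the value at $t$ through values at points with larger coordinate sum, with coefficients independent of $\Phi$. Apply it repeatedly, starting from $t=0$. □

**4.2. Realizing the set functions in a group.** Fix $D$ and $\delta$. Put $\kappa(f)=|\{l:f(\{l\})\ne f^*(\{l\})\}|$. Let $t$ range over the finitely many values of $f^*$ and of the members of $\mathcal F$.

**Definition 4.5.** A *labeling* of $H$ consists of sets $S(I,t)\subseteq H$, for $I\in\mathcal N$, with $S(I^c,-t)=-S(I,t)$. Its set of *points* is

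$$\Omega=\{(f,u)\in\mathcal F\times U(H):\ u(I)\in S(I,f(I))\text{ for all }I\in\mathcal N\}.$$

Given $H'\subseteq H$, the *$R$-view* of $(f,u)$ is the pair $(f|_{\mathcal N(R)},\ u+U_R(H'))$. Let $\mathcal V(\Omega,H')$ be the span of the functions on $\Omega$ that depend only on the $R$-view, for some admissible $R$.

The labeling is *deceptive* if some $\psi:\Omega\to\mathbb R$ satisfies $\sum_\Omega\psi\cdot(\kappa-\delta)<0$ and $\sum_\Omega\psi|g|^2\ge0$ for all $g\in\mathcal V(\Omega,H')$ with $\operatorname{codim}H'\le D$.

The labeling of $H=\{0\}$ with all $S(I,t)=\{0\}$ is deceptive, with $\psi=w$. Indeed, Lemma 4.4 applies to every term of $\kappa-\delta$ and of the expanded square $|g|^2$.

**Lemma 4.6.** *Take a deceptive labeling of $H$. Let $I_1,\dots,I_s$ partition $[k]$, where $s\ge2$. Let $\sum t_j<0$ and $M_j\subseteq S(I_j,t_j)$. Say that a point $(f,u)$ is marked by $j$ if $f(I_j)=t_j$ and $u(I_j)\in M_j$. Suppose that no point is marked by two indices.*

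*Then there are a finite space $K$ and sets $Z_1,\dots,Z_s\subseteq K$ with $0\notin Z_1+\dots+Z_s$ such that the following labeling of $H\oplus K$ is deceptive:*

$$S'(I_j,t_j)=-S'(I_j^c,-t_j)=(M_j\times Z_j)\cup\big((S(I_j,t_j)\setminus M_j)\times K\big),$$

*and $S'(I,t)=S(I,t)\times K$ for all other pairs $(I,t)$.*

*Proof.* The $2s$ pairs $(I_j,t_j)$, $(I_j^c,-t_j)$ are distinct, so $S'$ is well defined. For $s=2$ this uses $t_1+t_2<0$. By adding a small constant to $\psi$, we may assume that for some $\eta>0$,

$$\sum_\Omega\psi|g|^2\ge\eta\sum_\Omega|g|^2\quad\text{for all }g\in\mathcal V(\Omega,H'),\ \operatorname{codim}H'\le D.\tag{4.1}$$

*The sets $Z_j$.* Let $\zeta>0$. Take $K=\mathbb F_p^d$, and let each $Z_j$ consist of $d^2$ independent uniform elements. Put $\beta_j=|K|\mathbf 1_{Z_j}/|Z_j|$. The probability that $0\in\sum Z_j$ is at most $d^{2s}p^{-d}$. With probability tending to one, the elements are distinct and, by Hoeffding's inequality, all Fourier coefficients of each $\beta_j-1$ have modulus at most $\zeta$. Fix sets with all these properties.

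The new points lying over $\omega=(f,u)$ correspond to the $v\in U(K)$ with $v(I_j)\in Z_j$ if $\omega$ is marked by $j$, and to all $v\in U(K)$ if $\omega$ is unmarked. Define $\psi'$ by spreading $\psi(\omega)$ evenly over them. The sum against $\kappa-\delta$ is unchanged. It remains to prove nonnegativity on squares when $\zeta$ is small.

*A change of variables.* Let $H''\subseteq H\oplus K$ have codimension at most $D$. Let $g=\sum_Rg_R$, where $R$ is admissible and $g_R$ depends only on the $R$-view for $H''$. Extend $g_R$ by zero to views that do not occur.

Let $H'$ be the projection of $H''$ to $H$, and let $K'=H''\cap K$. Both have codimension at most $D$. Choose a linear map $\theta:H\to K$ with $(y,\theta y)\in H''$ for all $y\in H'$. For $v_0\in U(K)$ and $\omega=(f,u)\in\Omega$, define a function on $U(K')$ by

$$G_\omega(v)=g\big(f,(u,\ \theta u+v_0+v)\big).$$

Define $G_{R,\omega}$ from $g_R$ in the same way. It is invariant under $U_R(K')$, and it depends on $\omega$ only through the $R$-view for $H'$.

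Put the unmarked points in a class $0$. Put each point marked by $j$ in the class $\chi=(j,u(I_j))$. For functions on $U(K')$, let $\|G\|^2=\|G\|_0^2=\mathbb E|G|^2$. For $\chi=(j,y)$ let

$$\|G\|_\chi^2=\mathbb E_v\ \beta_j\big(\theta y+v_0(I_j)+v(I_j)\big)\,|G(v)|^2.$$

Then

$$\sum\psi'|g|^2=\mathbb E_{v_0}\sum_{\omega\in\Omega}\psi(\omega)\|G_\omega\|^2_{\chi(\omega)}.\tag{4.2}$$

We show that the inner sum is nonnegative for every $v_0$.

*Comparing the norms.* For $\chi=(j,y)$, let $E_\chi$ be spanned by the characters of $U(K')$ that are trivial on $U_R(K')$ for some type $R$ with $\mathbf 1_{I_j}\notin R$. Let $\Gamma$ be their Gram matrix for $\|\cdot\|_\chi$.

Restriction to a coset of $K'$ combines at most $p^D$ Fourier coefficients. So every entry of $\Gamma-\mathrm{Id}$ has modulus at most $p^D\zeta$. The entry at $(\gamma,\gamma')$ vanishes unless $\bar\gamma\gamma'$ is a function of $v(I_j)$. Given $\gamma$ and $R$, at most one such $\gamma'$ is trivial on $U_R(K')$, because $v\mapsto v(I_j)$ maps $U_R(K')$ onto $K'$. Hence $\|\Gamma-\mathrm{Id}\|\le\zeta'$, where $\zeta'$ is $p^D\zeta$ times the number of types. Assume that $\zeta'\le\frac12$.

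Define a linear map $J_\chi$ on the functions on $U(K')$ as follows. On $E_\chi$ it is $\Gamma^{1/2}$. It sends the $\chi$-orthogonal complement of $E_\chi$ into a new orthogonal summand, preserving $\|\cdot\|_\chi$. Let $J_0$ be the identity. All these maps take values in one Hilbert space $\mathcal K\supseteq L^2(U(K'))$, and

$$\|J_\chi G\|=\|G\|_\chi\ \text{ for all }G,\qquad\|J_\chi G-G\|\le2\zeta'\|J_\chi G\|\ \text{ for }G\in E_\chi.$$

*Returning to the old points.* Put $\tilde g(\omega)=J_{\chi(\omega)}G_\omega$ and $\|\tilde g\|^2=\sum_\omega\|\tilde g(\omega)\|^2$. Let $(\mu_\omega)$ be a unit vector that annihilates $\mathcal V(\Omega,H')$, and put $G^\chi=\sum_{\omega\in\chi}\mu_\omega G_\omega$. Then $\sum_\chi G^\chi=0$.

Let $\chi=(j,y)$. If $\mathbf 1_{I_j}\in R$, then the $R$-view determines whether a point lies in $\chi$, so $\sum_{\omega\in\chi}\mu_\omega G_{R,\omega}=0$. Therefore $G^\chi\in E_\chi$, and

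$$\Big\|\sum_\omega\mu_\omega\tilde g(\omega)\Big\|=\Big\|\sum_{\chi\ne0}(J_\chi G^\chi-G^\chi)\Big\|\le2\zeta'\sum_\omega|\mu_\omega|\,\|\tilde g(\omega)\|\le2\zeta'\|\tilde g\|.$$

Let $\mu$ run through an orthonormal basis of the annihilator. It follows that $\tilde g$ lies within distance $2\zeta'|\Omega|^{1/2}\|\tilde g\|$ of $\mathcal V(\Omega,H')\otimes\mathcal K$. Inequality (4.1) holds on this tensor product, one coordinate at a time. So $\sum\psi\|\tilde g(\omega)\|^2\ge0$ once $\zeta'$ is small in terms of $\eta$, $|\Omega|$ and $\max|\psi|$. This is the inner sum in (4.2). □

*Proof of Theorem 4.1.* A *conflict of size $s\ge2$* in a labeling consists of a partition $I_1,\dots,I_s$, values $t_j$ with $\sum t_j<0$, and elements $y_j\in S(I_j,t_j)$ with $\sum y_j=0$. Starting from the labeling of $\{0\}$, we remove the conflicts of sizes $s=2,\dots,k$ in turn.

Suppose that a deceptive labeling has no conflict of size less than $s$, and take a conflict of size $s$. No point has $f(I_j)=t_j$ and $u(I_j)=y_j$ for two indices, say $j=1,2$. For $s=2$ this follows from $f(I_1)+f(I_2)=0$. For $s\ge3$, such a point would give

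$$y_1+y_2\in S(I_1\cup I_2,f(I_1\cup I_2)),\qquad f(I_1\cup I_2)\le t_1+t_2,$$

and hence a conflict of size $s-1$.

List the conflicts of size $s$. Apply Lemma 4.6 to them one after another, each time taking $M_j$ to be the elements of the current set $S(I_j,t_j)$ that project to $y_j$. The hypothesis of the lemma holds because points project to points. After the step, no conflict projects to the treated one, since $0\notin\sum Z_j$. Conflicts project to conflicts, so at the end none of size at most $s$ remains.

In the final labeling put $S_l=S(\{l\},f^*(\{l\}))$. There is no conflict of size $k$, so $0\notin\sum S_l$. There is none of size two, so for fixed $I$ the sets $S(I,t)$ are disjoint. Hence $h(u)=\kappa(f)-\delta$ at every point $(f,u)$. Now push $\psi$ forward along $(f,u)\mapsto u$. □

## 5. A Lower Bound for Scattered Sets

**Theorem 5.1.** *Fix $p$, $k$, $\varepsilon\in(0,1)$ and $\delta\in(0,1]$. Let $G$ be a finite $\mathbb F_p$-vector space, let $X\subseteq U(G)$ be scattered, and let $B_x\succeq0$ have order $r$ for $x\in X$. Suppose that for all $S'_1,\dots,S'_k\subseteq G$ with $0\notin\sum S'_l$ there is $M\succeq0$ with*

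$$|\{l:x_l\notin S'_l\}|-\delta=\operatorname{tr}(MB_x)\qquad(x\in X).$$

*If $|X|$ is large enough in terms of $p,k,\varepsilon,\delta$, then $r>|X|^{1-\varepsilon}$.*

Let $\mathcal E$ be the Hilbert space of functions $X\to\mathbb C^r$, with $\|g\|^2=\sum_x\|g(x)\|^2$. A *$\lambda$-fiber* is a level set of $x\mapsto\lambda\cdot x$ in $X$. For $Y\subseteq X$, let $\mathbf 1_Y$ act on $\mathcal E$ by multiplication. For an operator $Q$, let $\|Q\|_\lambda$ be the largest operator norm $\|\mathbf 1_YQ\|$ over the $\lambda$-fibers $Y$. Call $Q$ *$R$-diagonal* if it commutes with $\mathbf 1_Y$ for all $\lambda$-fibers $Y$ with $\lambda\in R$.

**Lemma 5.2.** *There is a constant $C_1=C_1(p,k)$ with the following property. Let $W\subseteq\mathcal E$ have dimension at most $r$, and let $0<\eta\le\frac12$. Then the orthogonal projector onto $W$ is a sum of at most $C_1$ products $Q_iN_i$ of contractions. Each $Q_i$ has rank at most $r\eta^{-C_1}$, is $R_i$-diagonal for some type $R_i$, and satisfies $\|Q_i\|_\lambda\le\eta$ for all $\lambda\notin R_i$.*

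*Proof.* See Appendix A. □

*Proof of Theorem 5.1.* Suppose that $r\le|X|^{1-\varepsilon}$. Let $\mathcal P$ consist of the tripartitions on which two distinct members of $X$ agree. There are finitely many possible families, so we regard $\mathcal P$ as fixed. Put

$$\eta=|X|^{-\varepsilon/(2C_1)},\qquad j_0=\lceil3C_1/\varepsilon\rceil,\qquad D=k(j_0+1).$$

Take $H,S_l,h,\psi$ from Theorem 4.1. They do not depend on $|X|$.

*Step 1: Removing inadmissible types.* Apply Lemma 5.2 to $W=\{x\mapsto B_x^{1/2}y:y\in\mathbb C^r\}$. If $R_i$ is not admissible, then the maps $x\mapsto\lambda\cdot x$ with $\lambda\in R_i$ separate the members of $X$. In that case $Q_i$ is block diagonal with one block for each $x$, and at most $r\eta^{-C_1}$ blocks are nonzero.

Delete the corresponding members for all such $i$. This removes at most $C_1|X|^{1-\varepsilon/2}$ members and leaves a set $X'$ with $|X'|\ge|X|/2$. Replace each $Q_i$ by $\mathbf 1_{X'}Q_i$ and drop the inadmissible terms, which are now zero. Then

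$$\mathbf 1_{X'}g=\sum_iQ_iN_ig\qquad(g\in W).\tag{5.1}$$

*Step 2: Random conjugation.* Let $\phi:G\to H$ be a uniformly random linear map, applied to tuples coordinatewise. For a character $\gamma$ of $U(H)$, let $\Delta_\gamma$ be multiplication by $\gamma(\phi x)$ on $\mathcal E$. For $a=(i,\gamma)$, put $Q_a=\Delta_\gamma^*Q_i\Delta_\gamma$. Let $H_a$ be the largest subspace of $H$ such that $\gamma$ is trivial on $U_{R_i}(H_a)$. It has codimension at most $k$. We need two facts.

(a) $Q_a$ depends only on $\phi$ modulo $H_a$. Indeed, let $\sigma:G\to H_a$ be linear. Then $\gamma(\sigma x)=\gamma(\sigma x')$ whenever $x-x'\in U_{R_i}(G)$. So multiplication by $\gamma(\sigma x)$ commutes with $Q_i$.

(b) If $H'\not\subseteq H_a$, then $\mathbb E[Q_aQ_a^*\mid\phi\bmod H']\preceq\eta^2\,\mathrm{Id}$. To see this, choose $v\in H'\setminus H_a$. There is $\lambda\in\mathbb F_p^k$ such that $\gamma(d_1v,\dots,d_kv)=\exp(2\pi\mathrm i\,\lambda\cdot d/p)$ for all $d\in\mathbf 1^\perp$. Since $v\notin H_a$, we have $\lambda\notin R_i$.

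Adding $\theta(\cdot)v$ to $\phi$, for a uniform linear functional $\theta$ on $G$, preserves the conditional distribution. It multiplies $\gamma(\phi x)$ by $\exp(2\pi\mathrm i\,\theta(\lambda\cdot x)/p)$. Averaging over $\theta$ therefore replaces $Q_iQ_i^*$ by $\sum_Y\mathbf 1_YQ_iQ_i^*\mathbf 1_Y$, summed over the $\lambda$-fibers. This operator has norm at most $\eta^2$.

*Step 3: An almost positive operator.* Define a Hermitian block operator $\Psi$, indexed by the pairs $a=(i,\gamma)$, by

$$\Psi_{aa'}=\mathbb E[\psi\bar\gamma\gamma']\,Q_a^*Q_{a'}.$$

Its quadratic form is

$$\langle y,\Psi y\rangle=\mathbb E_u\,\psi(u)\Big\|\sum_{a=(i,\gamma)}\gamma(u)Q_ay_a\Big\|^2.\tag{5.2}$$

The number of indices is bounded independently of $X$. So $\|\Psi\|\le\Lambda$ for a constant $\Lambda$. We claim that for every fixed $\zeta>0$ and all large $|X|$, some $\phi$ gives $\Psi\succeq-\zeta\,\mathrm{Id}$.

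Let $\mathcal H$ be the set of subspaces of $H$ of codimension at most $D$. For $H'\in\mathcal H$, obtain $\Psi_{H'}$ from $\Psi$ by setting to zero the rows and columns with $H'\not\subseteq H_a$. The characters of the remaining indices lie in $\mathcal V(H')$. Hence $\Psi_{H'}\succeq0$ by (5.2) and Theorem 4.1.

Expand $\Psi^j$ as a sum over sequences $a_0,\dots,a_j$. Each term is a bounded scalar times

$$Q_{a_0}^*(Q_{a_1}Q_{a_1}^*)\cdots(Q_{a_{j-1}}Q_{a_{j-1}}^*)Q_{a_j}.$$

Suppose that $\bigcap_lH_{a_l}\notin\mathcal H$. Then there are at least $j_0$ indices $l\ge1$ with $H_{a_0}\cap\dots\cap H_{a_{l-1}}\not\subseteq H_{a_l}$. Multiply from left to right. At each such index, (a) and (b) show that the expected squared Frobenius norm is multiplied by at most $\eta^2$. The other factors are contractions. So the expected squared Frobenius norm of the product is at most $r|X|\eta^{2j_0}\le|X|^{-1}$.

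For fixed $L$, there are boundedly many such sequences with $j\le L$. Hence some $\phi$ makes all their terms $o(1)$ in norm.

By Möbius inversion, choose numbers $\mu_{H'}$ such that $\sum_{H'\in\mathcal H,\,H'\subseteq H_0}\mu_{H'}=1$ for every $H_0\in\mathcal H$. Then $\sum\mu_{H'}\Psi_{H'}^j$ is exactly the sum of the terms with $\bigcap_lH_{a_l}\in\mathcal H$. Consequently

$$(\mathrm{Id}-\Psi/\Lambda)^L=\sum_{H'\in\mathcal H}\mu_{H'}(\mathrm{Id}-\Psi_{H'}/\Lambda)^L+o(1).$$

For large $|X|$, the right side has norm at most $C_2=1+\sum|\mu_{H'}|$, which does not depend on $L$. So the least eigenvalue of $\Psi$ is at least $-\Lambda(C_2^{1/L}-1)$. Choosing $L$ large proves the claim.

*Step 4: The contradiction.* Fix such a $\phi$. Take any family $g_\tau\in W$ indexed by $\tau\in U(H)$, and write $g_\tau=\sum_\gamma\gamma(\tau)\hat g_\gamma$. Put $y_{(i,\gamma)}=\Delta_\gamma^*N_i\hat g_\gamma$. Substituting $u=\phi x+\tau$ and using (5.1), (5.2) and Parseval's identity, we get

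$$\mathbb E_\tau\sum_{x\in X'}\psi(\phi x+\tau)\|g_\tau(x)\|^2=\langle y,\Psi y\rangle\ge-\zeta C_1\,\mathbb E_\tau\sum_{x\in X}\|g_\tau(x)\|^2.\tag{5.3}$$

For each $\tau$, apply the hypothesis to the sets $S_l'=\{v\in G:\phi v+\tau_l\in S_l\}$. It shows that $h(\phi x+\tau)$ is a sum of $r$ functions $\|g(x)\|^2$ with $g\in W$. Adding the corresponding $r$ copies of (5.3) gives

$$|X'|\,\mathbb E[\psi h]\ge-\zeta C_1k|X|.$$

Since $\mathbb E[\psi h]<0$ and $|X'|\ge|X|/2$, this is false for small $\zeta$. □

## 6. Certificates of Optimality for Integer Programs

We now transfer Theorem 5.1 to integer matrices. The first step removes the dependence on the size of the entries.

**Lemma 6.1.** *Let $\mathcal A\subset\mathbb Z^m$ have $N\ge1$ elements. There are a prime $q\le C(k)N^{4k+2}$ and numbers $\tilde a\in\{0,\dots,q-1\}$, for $a\in\mathcal A$, such that for every $w\in\mathbb Z^{\mathcal A}$ with $\|w\|_1\le2k$,*

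$$\sum_aw_aa=0\iff\sum_aw_a\tilde a\equiv0\pmod q.$$

*Proof.* There are at most $N_1=(2N+1)^{2k}$ such vectors $w$. Call $w$ a relation if $\sum w_aa=0$. Let the columns of $B$ be a maximal linearly independent set of relations. Choose a nonzero maximal minor of $B$, and one of $[B\ w]$ for each $w$ that is not a relation. Each has modulus at most $(2k)^N$, so at most $N_1N\log_2(2k)$ primes divide any of them. Hence there is a prime $q>N_1$ of the stated size that divides none.

Modulo $q$, the relations lie in the span of $B$ by Cramer's rule, and the other vectors $w$ do not. Choose $(\tilde a)$ uniformly from the annihilator of $B$ modulo $q$. It annihilates each $w$ that is not a relation with probability $1/q$, so some choice works. □

**Theorem 6.2.** *Under either hypothesis of Theorem 3.3, every scattered set $X$ of vertex tuples satisfies $|X|\le Cr^{1+\varepsilon}$. Here $C$ depends only on $k$, $\varepsilon$ and, in the second case, $\alpha$.*

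*Proof.* Let $\mathcal A$ be the set of column vectors that occur in solutions, and apply Lemma 6.1. By Corollary 2.3, $q\le C(k)r^{8k+4}$. We will shrink $X$ several times. Subsets of a scattered set are scattered.

*Multiplicities.* Keeping a constant fraction of $X$, we may assume that all its tuples split the positions in the same way into sets $E_0,E_1,\dots,E_s$. Here $E_0$ holds the padding, and $E_1,\dots,E_s$ hold the distinct columns $\xi^{(1)},\dots,\xi^{(s)}$. Put $\nu=(|E_1|,\dots,|E_s|)$ and

$$\mathcal Y(\xi)=\Big\{y\in\mathbb Z_+^s:\sum_iy_i\xi^{(i)}=b\Big\}.$$

A vertex of $P$ never uses two different variables with equal columns. So $\mathcal Y(\xi)$ describes the solutions inside its support, and $\nu$ is a vertex of $\operatorname{conv}\mathcal Y(\xi)$. If all solutions are binary, then $\mathcal Y(\xi)=\{\nu\}=\{\mathbf 1\}$, since $A$ has no nonzero nonnegative kernel vector.

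Choose $\theta\in(\mathbb R/\mathbb Z)^m$ uniformly. Call $\xi$ *good* if $\theta\cdot w$ has distance more than $k/L$ from $0$ for each of the following nonzero vectors $w$:

- the differences $\xi^{(i)}-\xi^{(i')}$ with $i\ne i'$;
- the vectors $\sum y_i\xi^{(i)}-b$ with $y\in\mathbb Z_+^s\setminus\mathcal Y(\xi)$ and $\sum y_i\le k$.

For a large integer $L=L(k)$, each tuple is good with probability at least $\frac12$. Fix $\theta$ for which at least half are good, and keep those.

*Signatures.* Let $p$ be a prime, to be chosen later. Write each $\tilde a$ in base $p$ with $d=\lceil\log_pq\rceil$ digits. Divide $\mathbb R/\mathbb Z$ into $L$ equal arcs. The *signature* of $a\in\mathcal A$ records the arc containing $\theta\cdot a$, the number $\lfloor k\tilde a/q\rfloor$, and the number $\lfloor ke/p\rfloor$ for each digit $e$ of $\tilde a$.

Keep a fraction at least $(Lk^{d+1})^{-k}$ of $X$ on which the signature of each $\xi^{(i)}$ is constant. Let $\mathcal A_i$ consist of the members of $\mathcal A$ with that signature, and put $\mathcal A_0=\{0\}$ and $\tilde0=0$. Fix one remaining tuple $\xi^0$. Since it is good, the sets $\mathcal A_i$ are disjoint.

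Consider a solution that uses only columns from $\mathcal A_1\cup\dots\cup\mathcal A_s$, with $y_i$ columns from $\mathcal A_i$. Then $\theta\cdot(\sum y_i(\xi^0)^{(i)}-b)$ is within $k/L$ of $0$. Hence its *pattern* $y$ lies in $\mathcal Y(\xi^0)$.

*The finite group.* Call a tuple $\xi$ *conforming* if $\xi_l\in\mathcal A_i$ whenever $l\in E_i$. Let $G=\mathbb F_p^d$. Let $\pi_l(a)\in G$ be the digit vector of $\tilde a$ minus that of $\widetilde{\xi^0_l}$. For conforming $\xi,\xi'$ and $I\subseteq[k]$,

$$\xi(I)=\xi'(I)\iff\sum_{l\in I}\pi_l(\xi_l)=\sum_{l\in I}\pi_l(\xi_l').\tag{6.1}$$

Indeed, by Lemma 6.1 the left side says that $q$ divides $\sum_{l\in I}(\tilde\xi_l-\tilde\xi'_l)$. By the signatures, this integer has modulus less than $q$, and the corresponding sum in each digit has modulus less than $p$. So $q$ divides it exactly when all the digit sums vanish, which happens exactly when they vanish modulo $p$.

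Thus $\pi=(\pi_1,\dots,\pi_k)$ sends conforming tuples with sum $b$ into $U(G)$. It is injective on $X$, and $\pi(X)$ is scattered.

*Costs.* Let $S'_1,\dots,S'_k\subseteq G$ satisfy $0\notin\sum S'_l$. Put $\kappa_0=|\{l\in E_0:0\notin S_l'\}|$ and

$$c_j=\frac{|\{l\in E_i:\pi_l(a_j)\notin S'_l\}|}{|E_i|}\quad\text{if }a_j\in\mathcal A_i,\ i\ge1.$$

Give all other columns cost $1$. For the vertex $x$ belonging to a tuple $\xi\in X$,

$$cx+\kappa_0=|\{l:\pi_l(\xi_l)\notin S_l'\}|.\tag{6.2}$$

For any solution with pattern $\nu$, the number $cx+\kappa_0$ is the average of the right side of (6.2) over its conforming orderings. So it is at least $1$.

In the second case of Theorem 3.3, $c$ is a 0-1 vector and $\nu$ is the only pattern. Thus $z^*(c)\ge\max(0,1-\kappa_0)$, and the scheme certifies some $z\ge1/\alpha-\kappa_0$. By (6.2) and Corollary 2.3, the hypothesis of Theorem 5.1 holds for $\pi(X)$, with order $r+2$ and $\delta=1/\alpha$.

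In the first case, choose a rational linear function of the pattern whose unique minimum on $\mathcal Y(\xi^0)$ is at $\nu$. Add a large multiple of it to the costs, and shift the right side of $cx\ge1-\kappa_0$ by the value of this multiple at $\nu$. Then raise the costs of the columns outside $\bigcup\mathcal A_i$. The resulting inequality is valid for all solutions, and its slack on $X$ is unchanged. So the hypothesis of Theorem 5.1 holds with $\delta=1$.

In both cases the remaining set has size $O(r^{1+\varepsilon/2})$. Choose $p$ so that $k(8k+4)\log_pk\le\varepsilon/2$. Then the shrinking lost only a factor $O(r^{\varepsilon/2})$. □

*Proof of Theorem 3.3.* By Corollary 2.3, $|Y_0|\le(k(r+2)^2+1)^k$. Combine Lemma 3.5 with Theorem 6.2, applied with $\varepsilon/2$. □

**6.1. Consequences and examples.** Let $\operatorname{xc}(P)$ be the least number of inequalities in a linear extended formulation of $P$. Let $\operatorname{sxc}(P)$ be the least order of a semidefinite one.

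**Corollary 6.3.** *If (IP) has cardinality at most $k$ and more than one solution, then*

$$\operatorname{sxc}(P)\le\operatorname{xc}(P)\le C(k,\varepsilon)\operatorname{sxc}(P)^{1+\varepsilon}.$$

*Proof.* Every polytope of positive dimension satisfies $\operatorname{sxc}(P)\ge\dim P+1$ [4]. So at most $k\operatorname{sxc}(P)$ columns occur in solutions, and we may delete the others. By Lemma 3.2, the linear programming dual of (SD$_{\mathcal T}$) is an extended formulation of $P$. It has one nonnegative variable for each inequality. Now apply Theorem 3.3. □

The theorem also gives lower bounds for programs of unbounded cardinality. Suppose that a subset of the columns defines a feasible program of cardinality at most $k$ with only binary solutions. Fixing the other costs at $1$ turns an $\alpha$-approximate scheme into a $k\alpha$-approximate scheme for this smaller program.

**Corollary 6.4.** *Fix $\alpha\ge1$, $\varepsilon>0$ and an integer $t\ge1$. Let $n\le b\le n^t$, and choose $a_1,\dots,a_n$ independently and uniformly from $\{1,\dots,b\}$. With probability tending to one as $n\to\infty$, the knapsack equation $ax=b$, $x\in\mathbb Z_+^n$, is feasible and every $\alpha$-approximate scheme for it has order at least $(nb)^{1-\varepsilon}$.*

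The at most $nb$ inequalities $F(u+a_j)\le F(u)+F(a_j)$ give an exact dual, so the exponent is best possible.

*Proof.* Put $k=4t+1$. Choose positive, rationally independent $\sigma_1,\dots,\sigma_k$ with sum $1$. There is $\zeta>0$ such that $|\sum y_l\sigma_l-1|>\zeta\sum y_l$ for all $y\in\mathbb Z_+^k\setminus\{\mathbf 1\}$. Split the items into $k$ nearly equal blocks. In block $l$, keep the items with $|a_j/b-\sigma_l|\le\zeta$. Every solution on the kept items uses exactly one from each block.

The number of these solutions has mean $\mu=\Theta(n^k/b)$. Two distinct overlapping index tuples are both solutions with probability at most $b^{-2}$, so the variance is $O(\mu+\mu^2/n)$. With high probability there are at least $\mu/2$ solutions.

Every tree has an inner node whose parts have at most $2t$ elements each. Two of these parts have more than $t$ elements. The expected number of ordered pairs of solutions that agree on a given tripartition of this kind is at most

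$$\mu\prod_{j=1}^3\big(1+n^{|I_j|}/b\big)\le\frac{8\mu n^k}{nb^2}=O\Big(\frac{\mu^2}{nb}\Big).$$

With high probability, the total over all such tripartitions is at most $\mu^2\log n/(nb)$. A cover $\mathcal T$ sorts the solutions into at most $3^k|\mathcal T|$ classes, each of which agrees on such a tripartition. By the Cauchy–Schwarz inequality, $|\mathcal T|=\Omega(nb/\log n)$. Apply Theorem 3.3. □

**Example 6.5.** Consider the set partitioning problem with $b=\mathbf 1$ whose columns are all vectors in $\{0,1\}^m$ with exactly one $1$ in the first three rows. It has cardinality three, and its $3^{m-3}$ solutions have distinct triples. So for fixed $\alpha$, every $\alpha$-approximate scheme has order at least $3^{m-o(m)}$, although there are fewer than $2^m$ columns.

**Example 6.6.** The assumption of binary solutions in the second part of Theorem 3.3 cannot be dropped. Double the columns of Example 6.5, add a column $a_0=\mathbf 1$, and take $b=3\cdot\mathbf 1$. A solution either has $x_0=3$, or has $x_0=1$ together with a partition. The conditions $c\ge0$, $z\le c_0$ form a $3$-approximate scheme of order $O(2^m)$. A cover still needs $\Omega(3^m)$ triples.

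**Remark 6.7.** The constant in Theorem 3.3 must depend on $k$. The $k\times k$ assignment problem has an exact scheme of order $k^2$. On the other hand, every tree has an edge that cuts off $s$ leaves with $k/3\le s\le2k/3$. A given sum of $s$ columns occurs in at most $s!(k-s)!$ of the $k!$ solutions. So a cover needs $2^{\Omega(k)}$ triples. This counting argument goes back to Jerrum and Snir [8].

## 7. Summary and Conclusion

For every pure integer program in equality form with bounded cardinality, a subadditive dual found in polynomial time is nearly as small as any exact semidefinite scheme. When the solutions are binary, it is nearly as small as any scheme with a constant approximation ratio on 0-1 costs. The order of the smallest such scheme is thus bounded below by a combinatorial quantity, the number of partial sums needed to assemble all vertices.

The result concerns schemes that serve all cost vectors for fixed $A$ and $b$. It does not limit a certificate tailored to one cost vector, such as those computed in [14]. The constants are very large, and we have not estimated them. Programs with continuous variables, and the best dependence on $k$ and $\alpha$, remain open.

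## Appendix A

We prove Lemma 5.2. The following lemma provides one step of the decomposition.

**Lemma A.1.** *Let $\Pi$ be an $R$-diagonal orthogonal projector of rank $\rho$, and let $0<\eta\le\frac12$. Then $\Pi=Q+\sum_{j=1}^s\Pi_jN_j$ with $s\le p^k$, where:*

1. *$Q$ is an $R$-diagonal contraction of rank at most $\rho$, and $\|Q\|_\lambda\le\eta$ for all $\lambda\notin R$.*
2. *Each $N_j$ is a contraction.*
3. *Each $\Pi_j$ is an $R_j$-diagonal orthogonal projector of rank at most $\rho\eta^{-2\cdot3^s}$, for some type $R_j\supsetneq R$.*

*Proof.* List the vectors outside $R$ as $\lambda_1,\dots,\lambda_s$. Put $R_j=R+\mathbb F_p\lambda_j$ and $\eta_j=\eta^{3^{s-j}}$. Starting from $Q_0=\Pi$, we construct $R$-diagonal contractions $Q_j$ of rank at most $\rho$ with $\|Q_j\|_{\lambda_i}\le\eta_j$ for all $i\le j$.

Given $Q_{j-1}$, let

$$\Sigma=\sum_Y\mathbf 1_YQ_{j-1}Q_{j-1}^*\mathbf 1_Y,$$

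where $Y$ runs over the $\lambda_j$-fibers. This operator is positive semidefinite and $R_j$-diagonal, and its trace is at most $\rho$. Let $\Pi_j$ be its spectral projector for the eigenvalues above $\eta_j^2$. Then $\Pi_j$ is $R_j$-diagonal and has rank at most $\rho\eta_j^{-2}$. Put $Q_j=(\mathrm{Id}-\Pi_j)Q_{j-1}$.

For a $\lambda_j$-fiber $Y$ we have $\mathbf 1_YQ_jQ_j^*\mathbf 1_Y=\mathbf 1_Y(\mathrm{Id}-\Pi_j)\Sigma$. Hence $\|Q_j\|_{\lambda_j}\le\eta_j$.

Now let $Y'$ be a $\lambda_i$-fiber with $i<j$. Since $\Pi_j\preceq\eta_j^{-2}\Sigma$,

$$\|\mathbf 1_{Y'}\Pi_j\|^2\le\eta_j^{-2}\|\mathbf 1_{Y'}\Sigma\mathbf 1_{Y'}\|=\eta_j^{-2}\max_Y\|\mathbf 1_Y\mathbf 1_{Y'}Q_{j-1}\|^2\le\eta_{j-1}^2/\eta_j^2.$$

As $\eta_{j-1}=\eta_j^3$, this gives $\|\mathbf 1_{Y'}Q_j\|\le\eta_j^3+\eta_j^2\le\eta_j$.

Finally take $Q=Q_s$ and $N_j=Q_{j-1}$. □

*Proof of Lemma 5.2.* All members of $X$ have sum zero, so the projector onto $W$ is diagonal for the type spanned by $\mathbf 1$. Apply Lemma A.1 to it, and then recursively to each projector $\Pi_j$. The dimension of the type increases at every level, so there are at most $k$ levels. The number of terms and the exponent of $\eta^{-1}$ in their ranks are therefore bounded in terms of $p$ and $k$. □
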